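# Query-Efficient Black-box Reductions in Bayesian Mechanism Design with Independent Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $m$ items and $n$ additive bidders, whose item values are drawn independently from distributions on $[0,1]$. She can sample these distributions and query an arbitrary allocation algorithm $\mathcal A$, which is her only source of feasible outcomes. She wants an exactly Bayesian Incentive Compatible (BIC) mechanism with nearly the expected welfare of $\mathcal A$. Known reductions make $\exp(m)$ queries, and [GLT20] prove that avoiding a polynomial loss in welfare requires exponentially many queries on the worst input.

We show that this barrier is confined to rare inputs. We give an exactly BIC reduction with welfare at least $(1-\varepsilon)\mathrm{Wel}(\mathcal A)-\delta$ that uses polynomially many samples and, with probability $1-\delta$, only $(nm/\delta)^{O(\log(nm/\delta)/\varepsilon)}$ queries. This is optimal up to the constant in the exponent: for $\delta=1/m$, even one bidder requires $m^{\Omega(\log m/\varepsilon)}$ queries. If individual items can be withheld, a logarithmic approximation is possible in time that is polynomial with high probability. With correlated items, exponentially many queries remain necessary even on typical inputs. Our reduction also converts approximately BIC mechanisms into exactly BIC ones while preserving revenue.

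## 1 Introduction

Black-box reductions ask whether incentives can be added to an allocation algorithm after the fact. The designer receives an algorithm $\mathcal A$ that performs well on average over a prior, and must build a truthful mechanism that performs almost as well by calling $\mathcal A$. For single-dimensional bidders, [HL10] do this in polynomial time. For multi-dimensional bidders, the reductions of [HKM11, BH11, DHKN17] are polynomial in the size of a net of one bidder's type space, which is exponential in the number of items.

**Independent Items.** The natural hope is that independence across items removes the exponential. For *samples* from the prior, this was recently confirmed by [MWX26], whose $\varepsilon$-BIC-to-BIC transformation builds exponentially many types from polynomially many draws of each marginal. Their transformation still *queries* the black box on all of those types. As they explain, this appears unavoidable. [GLT20] show that, for one additive bidder with independent items, any BIC reduction with a subpolynomial loss in welfare needs $\exp(m^{\Omega(1)})$ queries.

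**Typical Inputs.** That lower bound counts queries on the worst input, although welfare is averaged over the prior. We keep incentive compatibility exact for every type, and ask that the mechanism be fast with high probability over the prior. This is the usual notion of an errorless heuristic in average-case complexity [BT06]. Under it, the impossibility disappears.

**Key Conceptual Challenge.** A fast execution sees a vanishing fraction of the outcomes of $\mathcal A$. Yet it must be certain that its bidder prefers her outcome to that of every other type. It must also ensure that a slow execution for one bidder has no effect at all on the incentives of another.

### 1.1 Main Result 1: Quasi-Polynomial Query Complexity

**Main Result 1** (Informal, see Theorems 6.1 and 7.1). For additive bidders with independent items and any downward-closed outcome space, every algorithm $\mathcal A$ can be converted into an exactly BIC, ex-post individually rational mechanism $\mathcal M$ with
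$$\mathrm{Wel}(\mathcal M)\ge(1-\varepsilon)\mathrm{Wel}(\mathcal A)-\delta .$$
It uses $\mathrm{poly}(n,m,1/\delta)$ samples and, with probability $1-\delta$, makes $(nm/\delta)^{O(\log(nm/\delta)/\varepsilon)}$ queries. For $n=1$ and $\delta=1/m$, the optimal query complexity is $m^{\Theta(\log m/\varepsilon)}$.

Independence is essential: with correlated items, an exponential lower bound holds on typical inputs too (Theorem 7.2). The construction also handles revenue. For additive bidders, it matches the $O(n\sqrt\varepsilon)$ loss and the polynomial sample complexity of [MWX26], with quasi-polynomially many queries for each fixed $\varepsilon$ (Theorem 6.2).

**Remark: Scope.** Main Result 1 bounds samples and queries. Its side computation is exponential. On the exceptional event the number of queries can also be exponential, as [GLT20] requires, and we do not claim a subexponential bound on its expectation.

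### 1.2 Main Result 2: Polynomial Time

In the model of [GLT20], where individual items can be withheld, we also obtain computational efficiency.

**Main Result 2** (Informal, see Theorem 6.3). With free disposal, there is an exactly BIC reduction with welfare at least $\mathrm{Wel}(\mathcal A)/O(\log(nm/\delta))-\delta$ that runs in time $\mathrm{poly}(n,m,1/\delta)$ with probability $1-\delta$.

Thus the loss of a polynomial-time reduction falls from $m^{\Omega(1)}$ to logarithmic once an inverse-polynomial fraction of executions may be slow.

### 1.3 Related Work

**Black-box reductions.** Replica-surrogate matching is due to [HKM11], with a related construction in [BH11]. It was adapted to revenue in [DW12, RW15], and made exactly BIC under sample access in [DHKN17, COVZ19]. The closest work is [MWX26], and we use three of its ideas: surrogates drawn from a product of empirical marginals, surrogate prices computed without the bidder's report, and a failure flag that cancels the allocations of the *other* bidders. A rarely used corrective branch appears in [HL10]. Withholding items to meet a promised interim allocation appears in [Ala14, BMMP24].

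**Lower bounds.** Besides [GLT20], impossibility results for dominant-strategy reductions are given in [CIL12] for worst-case approximation, and in [BHL26] for additive loss in expected welfare. The latter holds for the expected number of queries. Neither restricts BIC reductions.

**Analysis on product spaces.** We use the low-degree learning algorithm [LMN93, BOW10], barycentric spanners [AK04], and reverse hypercontractivity [Bor82, MOS13]. We include proofs of the forms that we need.

### 1.4 Roadmap

Section 2 gives the model, Section 3 the main ideas, and Section 4 some tools. Section 5 shows how to obtain exact incentives from forecasts that are only usually correct. Section 6 constructs such forecasts, and Section 7 states the lower bounds. The analyses are in Sections A–E.

## 2 Preliminaries

**Conventions.** We write $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. Logarithms are natural unless marked otherwise, and hidden constants are absolute.

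**Mechanism design model.** Bidder $k\in[n]$ has a type $t_k\in[0,1]^m$. The profile is drawn from $D=\times_kD_k$, where $D_k=\times_\ell D_{k\ell}$. An outcome is a tuple $x=(x_1,\dots,x_n)$ with $x_k\in[0,1]^m$. Bidder $k$ values it at $t_k\cdot x_k$ and has quasi-linear utility.

The set $\mathcal O$ of feasible outcomes is *downward-closed* in the sense of [COVZ19, MWX26]: replacing any $x_k$ by $0$ preserves feasibility. It has *free disposal* if, in addition, outcomes are $0/1$ vectors and any single entry may be replaced by $0$.

An algorithm is a map $\mathcal A:[0,1]^{nm}\to\mathcal O$, with welfare $\mathrm{Wel}(\mathcal A)=\mathbb E_{t\sim D}\sum_kt_k\cdot\mathcal A_k(t)$. A randomized algorithm is handled by fixing a random seed. The expected welfare and revenue of a mechanism under truthful reports are $\mathrm{Wel}(\mathcal M)$ and $\mathrm{Rev}(\mathcal M)$.

**Incentives.** A mechanism is *$\varepsilon$-BIC* if no type gains more than $\varepsilon$ in expected utility by misreporting when the others are truthful. It is *BIC* if this holds with $\varepsilon=0$. As in prior work with sample access, the expectation covers the other types and the mechanism's coins and samples. A mechanism is *IR* if every truthful type has nonnegative expected utility, and *ex-post IR* if her utility is always nonnegative.

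### 2.1 Problem Statement

A *reduction* receives the reports, samples from $D$, and query access to $\mathcal A$. It does not know $\mathcal O$. It must therefore output $0$ or an observed answer of $\mathcal A$ with some bidders removed. Under free disposal it may also remove items. The resulting mechanism must be BIC for every $\mathcal A$.

A reduction *makes $Q$ queries with probability $1-\delta$* if, for every $\mathcal A$, it makes more than $Q$ queries with probability at most $\delta$. The probability is over truthful reports $t\sim D$, samples and coins. Preprocessing is included in the count.

## 3 Technical Background, Challenges, and Overview

### 3.1 Replica-Surrogate Matching: Background

The standard reduction sells each bidder a *surrogate* type, which is entered into $\mathcal A$ on her behalf. Prices are set against simulated bidders, called *replicas*, so that the purchased surrogate is distributed according to the prior. Each surrogate then has a well-defined interim allocation, and buying the best one is truthful. Market-clearing prices produce a maximum-weight matching, which is at least as good as letting every type represent itself.

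### 3.2 Key Technical Barriers

Choosing among exponentially many surrogates requires their interim allocations. Independence makes $D$ simple, but $\mathcal A$ remains an arbitrary function and cannot be learned.

Even a learnable $\mathcal A$ would be learned incorrectly at a few surrogates. A bidder who prefers one of these must be given something else. This changes the distribution of her surrogate, and hence the interim allocations of everyone else. That in turn changes which of their surrogates were learned incorrectly.

### 3.3 Overview: Key Ideas

**Noise makes every algorithm learnable.** After a surrogate is bought, resample each coordinate with probability $\varepsilon$. By independence, this preserves the distribution of surrogates. By additivity, it costs at most an $\varepsilon$ fraction of welfare. The new interim allocation is close to a polynomial of degree $O(\log(nm/\delta)/\varepsilon)$, whatever $\mathcal A$ is. We learn this polynomial and clear the market using its forecasts.

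**Audit only the first choice.** Each forecast becomes a promise to the bidder. An *audit*, which does not depend on her report, determines whether the promise can be kept. She receives her favorite promise among those that pass. If her first choice passes, no other promise needs to be examined.

**Make interim allocations exactly computable.** We hide the real competitors in a random row of a small table of simulated competitors. Conditioned on the table, an interim allocation is an average over the rows, so the audit computes it exactly. A rarely used branch then makes up the small difference from the promise.

**Break the circularity.** A bidder is *flagged* if her first choice fails a stricter audit that uses only the simulated rows. Her flag is therefore unaffected by other reports. A flagged bidder is served alone, so she may switch surrogates freely. The other bidders' audits account exactly for the resulting cancellations.

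## 4 Additional Technical Preliminaries

For $s\in[N]^m$, let $s'\sim T_\eta(s)$ be obtained by resampling each coordinate uniformly, independently with probability $\eta$. Write $T_\eta f(s)=\mathbb E f(s')$. If $s$ is uniform, then $(s,s')$ and $(s',s)$ have the same law.

**Lemma 4.1** (Low-degree learning). *Let $s$ be uniform on $[N]^m$, let $Y\in[-1,1]$, and put $f(s)=\mathbb E[Y\mid s]$. From $Q$ independent copies of $(s,Y)$ one can compute a function $g$ whose mean squared error from $T_\varepsilon f$, over the copies and a uniform point, is at most $(mN)^d/Q+e^{-2\varepsilon d}$.*

*Proof.* Take an orthonormal basis of functions on $[N]$ containing the constant $1$, and let $(\chi_a)$ be the product basis. Then $T_\varepsilon\chi_a=(1-\varepsilon)^{|a|}\chi_a$, where $|a|$ counts the nonconstant factors. At most $(mN)^d$ indices have $|a|\le d$. Estimate each of these coefficients of $f$ by the empirical mean $\hat f_a$ of $Y\chi_a(s)$, which is unbiased with variance at most $1/Q$. Set $g=\sum_{|a|\le d}(1-\varepsilon)^{|a|}\hat f_a\chi_a$ and apply Parseval's identity. ∎

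A *spanner* of a list of vectors is a basis of their span, chosen from the list, of maximum volume. To break ties, give the vectors independent uniform tags and minimize the sum of tags.

**Lemma 4.2** (Spanners). *Let $v^1,\dots,v^{N+1}\in\mathbb R^m$ be i.i.d. With probability at least $1-m/(N+1)$, the vector $v^{N+1}$ is a combination of the spanner of $v^1,\dots,v^N$ with coefficients in $[-1,1]$.*

*Proof.* By symmetry, the spanner of all $N+1$ vectors contains the last one with probability at most $m/(N+1)$. Otherwise it is also the spanner of the first $N$. A coefficient of absolute value above $1$ would then allow an exchange that increases the volume. ∎

**Lemma 4.3** (Market clearing). *Let $S$ be finite, with vectors $y(s)$ and reserves $c(s)$ for $s\in S$. Let $V$ be a bounded random vector, and let $(\zeta_s)$ be independent of $V$ and i.i.d. uniform on an interval. Given $\alpha\in\mathbb R^S$, let $J\in S\cup\{0\}$ maximize $V\cdot y(s)-\alpha_s-\zeta_s$, where option $0$ has utility zero. There is $\alpha\ge c$ such that $\Pr[J=s]\le1/|S|$ for all $s\in S$, with equality whenever $\alpha_s>c(s)$.*

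*Proof.* Let $\Phi(\alpha)$ be the expected maximum utility plus $\sum_s\alpha_s/|S|$. It is convex and has a minimum on $\{\alpha\ge c\}$. Since $J$ is almost surely unique, $\Phi$ is differentiable, with $\partial_s\Phi=1/|S|-\Pr[J=s]$. The first-order conditions give the claim. ∎

**Lemma 4.4** (Empirical marginals). *Let $F$ be a distribution function on $[0,1]$ and $\hat F$ its empirical version from $N$ samples. Then $\mathbb E\int|F-\hat F|\le1/(2\sqrt N)$. After subtracting an independent uniform variable on $[0,\gamma]$ from each, the two distributions are within total variation distance $\gamma^{-1}\int|F-\hat F|$.*

*Proof.* Each $\hat F(x)$ is unbiased with variance at most $1/(4N)$. The shifted version of $F$ has density $(F(x+\gamma)-F(x))/\gamma$, and likewise for $\hat F$. ∎

## 5 Meta-Framework

Fix a precision $\gamma\le1/(20nm)$, and put
$$\lambda=10nm\gamma,\qquad R=1+\lceil2\gamma^{-2}\log(2mn^2/\gamma^2)\rceil .$$

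### 5.1 Meta-Inputs

The framework takes a *plan*, which is computed from samples and queries without using the reports. A plan has three parts.

1. **Bases.** For each bidder $k$, linearly independent vectors $b_{k1},\dots,b_{kd_k}\in[0,1]^m$, each known to be feasible when given to $k$ alone. On their span, define $\|\sum_jc_jb_{kj}\|_k=\max_j|c_j|$.

2. **An allocation rule.** A map $\tilde{\mathcal A}$ from profiles of surrogates to $\mathcal O$, computable with one query, such that $\tilde{\mathcal A}_k$ always lies in this span and has norm at most $1$.

3. **Menus.** For each $k$, a procedure that draws a random finite menu. Every entry $e$ has a *promise* $y_e$, a price $p_e\ge0$, and a distribution $\nu_e$ over surrogates. One entry, *exit*, has $y_e=0$ and $p_e=0$. Every other entry has a *forecast* $g_e$ with $\|g_e\|_k\le1$, and its promise is
$$y_e=(1-\lambda)g_e+5\gamma\sum_jb_{kj}.\tag{1}$$
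The menu also names, for each type $t$, a *first choice* that maximizes $t\cdot y_e-p_e$.

Note that $\|y_e\|_k\le1$, and that $\sum_\ell|v_\ell|\le m^2\|v\|_k$ for every $v$ in the span.

Given the plan, let $\bar\nu_k$ be the law of a draw from $\nu_e$, where $e$ is the first choice of $t_k\sim D_k$ in a fresh menu. For an entry $e$ of bidder $k$, define
$$z_k(e)=\mathbb E[\tilde{\mathcal A}_k(\sigma)],\qquad\sigma\sim\nu_e\times\prod_{i\ne k}\bar\nu_i .$$
The entry is *accurate* if it is exit or if $\|g_e-z_k(e)\|_k\le\gamma$.

**Requirement (R).** For every $k$, the first choice of $t_k\sim D_k$ is accurate with probability at least $1-\gamma^2/n^2$, over the plan, the menu and the type.

The *planned welfare* and *planned revenue* are $\sum_k\mathbb E[t_k\cdot y_e]$ and $\sum_k\mathbb E[p_e]$, where $e$ is bidder $k$'s first choice.

### 5.2 Main Algorithm

A *ticket* is an entry $e$ together with $R$ independent draws from $\nu_e$. A *sample ticket* for bidder $k$ uses the first choice of a fresh sample from $D_k$ in a fresh menu. A *table* $\Gamma$ is an $R\times n$ array whose $k$th column holds tickets for bidder $k$.

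For a ticket $\tau$ of bidder $k$, let $a_k(\tau,r,\Gamma)$ be the value of $\tilde{\mathcal A}_k$ when $k$ plays the $r$th surrogate of $\tau$ and each $i\ne k$ plays the $r$th surrogate in cell $(r,i)$. A cell $(r,k)$ holding a ticket $\tau$ with entry $e$ is *flagged* if $e$ is not exit and
$$\Big\|g_e-\frac1R\sum_{r'\ne r}a_k(\tau,r',\Gamma)\Big\|_k>3\gamma .$$
This condition does not involve the other cells of row $r$.

**Algorithm 1: The mechanism $\mathcal M$**

1. Compute the plan. Fill a table $\Gamma$ with independent sample tickets, and draw $r^*\in[R]$ uniformly.
2. Draw a menu for each bidder $k$, with a ticket $\tau(e)$ for every entry, generated on demand. Let $\tau_k^*$ be the ticket of the first choice of her report.
3. For each $k$, form $\Gamma^k$ from $\Gamma$ by writing $\tau_i^*$ in cell $(r^*,i)$ for every $i\ne k$. Let $C_k$ be the set of rows of $\Gamma^k$ with no flagged cell outside column $k$.
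4. *Audit.* Define $\hat z_k(e)=\frac1R\sum_{r\in C_k}a_k(\tau(e),r,\Gamma^k)$. Exit always *passes*. Any other entry passes if $|C_k|\ge(1-\gamma)R$ and $\|g_e-\hat z_k(e)\|_k\le5\gamma$. Examine entries in decreasing order of reported utility, beginning with the first choice. Assign bidder $k$ the first entry $e_k$ that passes.
5. *Allocate.* A bidder receives $0$ unless specified below.
   - With probability $1-\lambda$, every $k$ with $e_k\ne$ exit and $r^*\in C_k$ receives $a_k(\tau(e_k),r^*,\Gamma^k)$.
   - With probability $\lambda$, draw $(k,j)\in[n]\times[m]$ uniformly. If $e_k\ne$ exit and $j\le d_k$, give $b_{kj}$ to bidder $k$ with probability $\theta_{kj}/(10\gamma)$, where $y_{e_k}-(1-\lambda)\hat z_k(e_k)=\sum_j\theta_{kj}b_{kj}$.
6. *Charge.* If bidder $k$ reported $t$ and receives $x$, she pays $p_{e_k}(t\cdot x)/(t\cdot y_{e_k})$. She pays nothing if $p_{e_k}=0$.

### 5.3 Meta-Result

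**Theorem 5.1** (Meta-Framework). *For every plan, Algorithm 1 is feasible, exactly BIC and ex-post IR. If (R) holds, then:*

1. *With probability at least $1-4\gamma$, every bidder is assigned her first choice. In that case, Steps 1–6 generate $n(R+1)$ tickets and evaluate $\tilde{\mathcal A}$ at most $n^2R^2$ times once the plan is computed.*
2. *Its welfare and revenue are at least the planned welfare and revenue, respectively, minus $4nm^2\gamma$.*

The proof is in Section A.

## 6 Independent Items: Quasi-Polynomial Query Complexity

### 6.1 Model and Notation

Let $N=\lceil\gamma^{-14}\rceil$ and $S=[N]^m$. Draw samples $w_{k\ell}(1),\dots,w_{k\ell}(N)$ from each $D_{k\ell}$. An index $s\in S$ names the type $w_k(s)=(w_{k\ell}(s_\ell))_\ell$, and we evaluate $\mathcal A$ on index profiles accordingly. Averaged over the samples, a uniform index profile names a draw from $D$.

### 6.2 Meta-Input Implementations

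Put $d=\lceil(4/\varepsilon)\log(1/\gamma)\rceil$ and $Q=\lceil2\gamma^{-6}(mN)^d\rceil$.

**Algorithm 2: The low-degree plan**

1. *Bases.* Query $N$ uniform index profiles. Bidder $k$'s basis is the spanner of her $N$ allocations. Let $\tilde{\mathcal A}_k=\mathcal A_k$ when $\mathcal A_k$ lies in the span with norm at most $1$, and let $\tilde{\mathcal A}_k=0$ otherwise.
2. *Forecasts.* Define $x_k(s)=\mathbb E_{s_{-k}}\tilde{\mathcal A}_k(s,s_{-k})$ for uniform $s_{-k}$, and $h_k=T_\varepsilon x_k$. Query $Q$ new uniform profiles, and use Lemma 4.1 to learn each basis coefficient of each $h_k$. Clip the estimates to $[-1,1]$. This gives forecasts $g_k(s)$, and promises $y_k(s)$ by (1).
3. *Prices.* For each $k$, apply Lemma 4.3 with reserves $c=0$ and $V=w_k(u)-\xi$. Here $u$ is uniform on $S$, $\xi$ is uniform on $[0,\gamma]^m$, and each $\zeta_s$ is uniform on $[m^2\gamma,2m^2\gamma]$. This gives $\alpha$ and $J$, and needs no samples or queries.
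4. *Menus.* To draw a menu, draw fresh $\xi$ and $\zeta$. For each $s\in S$, offer an entry with forecast $g_k(s)$, surrogate distribution $T_\varepsilon(s)$, and price $\alpha_s+\zeta_s+\xi\cdot y_k(s)$. The exit entry picks $s$ with probability proportional to $1/|S|-\Pr[J=s]$, or uniformly if these all vanish, and then draws from $T_\varepsilon(s)$.

Since $|\xi\cdot y_k(s)|\le m^2\gamma$, the price of entry $s$ is at least $\alpha_s\ge0$.

### 6.3 Main Result

**Theorem 6.1** (Quasi-Polynomial Query Complexity). *Let $\varepsilon,\delta\in(0,1/2]$. For additive bidders with independent items and any downward-closed outcome space, there is a reduction whose output $\mathcal M$ is exactly BIC and ex-post IR, with*
$$\mathrm{Wel}(\mathcal M)\ge(1-\varepsilon)\mathrm{Wel}(\mathcal A)-\delta .$$
*It always uses $\mathrm{poly}(n,m,1/\delta)$ samples, and makes $(nm/\delta)^{O(\log(nm/\delta)/\varepsilon)}$ queries with probability $1-\delta$.*

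*Proof.* Section B shows that Algorithm 2 satisfies (R) and has planned welfare at least $(1-\varepsilon)\mathrm{Wel}(\mathcal A)-O(n^2m^3\gamma)$. Apply Theorem 5.1 with $\gamma=\delta/(Cn^2m^3)$ for a large constant $C$. The mechanism uses $N+R$ samples. With probability at least $1-4\gamma$, it makes at most $N+Q+n^2R^2$ queries. ∎

### 6.4 Meta-Input Implementations: Revenue

Adding reserve prices to Algorithm 2 gives the following, proved in Section C.

**Theorem 6.2.** *In the same setting, let $\mathcal M'$ be an IR, $\varepsilon'$-BIC mechanism with payments in $[0,m]$, given by query access. For every $\beta\in(0,1)$ there is an exactly BIC, ex-post IR mechanism $\mathcal M$, with the sample and query bounds of Theorem 6.1, such that*
$$\mathrm{Rev}(\mathcal M)\ge(1-\beta)\mathrm{Rev}(\mathcal M')-\frac{n\varepsilon'+\varepsilon\,\mathrm{Wel}(\mathcal M')+\delta}{\beta}.$$

If each bidder values every feasible outcome at most $1$, as in [MWX26], then $\varepsilon=\delta=\varepsilon'$ and $\beta=\sqrt{\varepsilon'}$ give a loss of at most $4n\sqrt{\varepsilon'}$.

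### 6.5 Meta-Input Implementations: Polynomial Time

With much heavier noise, the promise for each item can depend on that item's value alone. The market then separates across items and can be cleared by sorting. Section D gives this plan and proves the following.

**Theorem 6.3.** *Let $\delta\in(0,1/2]$. For additive bidders with independent items and free disposal, there is a reduction whose output is exactly BIC and ex-post IR, with*
$$\mathrm{Wel}(\mathcal M)\ge\frac{\mathrm{Wel}(\mathcal A)}{O(\log(nm/\delta))}-\delta .$$
*With probability $1-\delta$, it uses $\mathrm{poly}(n,m,1/\delta)$ queries, samples, random draws and arithmetic operations.*

## 7 Lower Bounds

Both bounds hold for one bidder, a known prior and unlimited computation. They are proved in Section E.

**Theorem 7.1** (Theorem 6.1 is tight). *There are constants $c,\varepsilon_0>0$ such that, for all large $m$ and all $\varepsilon\in[m^{-1/20},\varepsilon_0]$, some product distribution has the following property. No BIC reduction for downward-closed outcome spaces both guarantees welfare $(1-\varepsilon)\mathrm{Wel}(\mathcal A)-1$ for every $\mathcal A$ and makes $m^{c\log m/\varepsilon}$ queries with probability $1-1/m$.*

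This proof uses the absence of free disposal. We do not know whether free disposal permits a $1-\varepsilon$ approximation with polynomially many queries.

**Theorem 7.2** (Independence is necessary). *For all large $m$ there is a distribution with correlated items for which the following holds, even with free disposal. If a BIC reduction makes $2^{m^{1/6}}$ queries with probability $1-\delta$, then $\mathrm{Wel}(\mathcal M)\le O(m^{-1/6}+\delta)\,\mathrm{Wel}(\mathcal A)$ for some $\mathcal A$ with $\mathrm{Wel}(\mathcal A)=\Omega(m^{1/3})$.*

## A Analysis: Meta-Framework

We prove Theorem 5.1. Call *bidder $i$* flagged if cell $(r^*,i)$ is flagged when $\tau_i^*$ is written into it. Flags ignore the rest of their own row, so this cell has the same status in every $\Gamma^k$ with $k\ne i$. Hence
$$r^*\in C_k\iff\text{no bidder other than }k\text{ is flagged}.\tag{2}$$

**Claim A.1.** *If bidder $k$ is not flagged and $|C_k|\ge(1-\gamma)R$, then her first choice passes.*

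*Proof.* Let $e$ be her first choice, which we may assume is not exit. The tables $\Gamma$ and $\Gamma^k$ agree outside row $r^*$. So $\hat z_k(e)$ and the average that defines her flag differ in at most $\gamma R+1$ terms, each of norm at most $1/R$. Therefore $\|g_e-\hat z_k(e)\|_k\le3\gamma+\gamma+1/R\le5\gamma$. ∎

In particular, an unflagged bidder is assigned either her first choice or exit.

**Feasibility.** For a passing entry other than exit, (1) gives $|\theta_{kj}-5\gamma|\le5\gamma$. The second branch of Step 5 is therefore well defined, and it is feasible because it serves one bidder with a basis vector.

For the first branch, use (2). If two or more bidders are flagged, nobody is served. If exactly one is flagged, only she can be served, and she receives her part of an outcome of $\tilde{\mathcal A}$. If none is flagged, every served bidder has her first choice. All of them then receive their parts of one outcome, namely $\tilde{\mathcal A}$ evaluated at the $r^*$th surrogates of $\tau_1^*,\dots,\tau_n^*$.

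**BIC and IR.** Fix $k$ and suppose that the others are truthful. Condition on the plan and on $k$'s menu with all of its tickets. Each $\tau_i^*$ with $i\ne k$ is an independent sample ticket. So, for every value of $r^*$, the table $\Gamma^k$ consists of independent sample tickets. It follows that $r^*$ is still uniform after we also condition on $\Gamma^k$.

Nothing that we have conditioned on depends on $k$'s report, and it determines $C_k$ and the set of passing entries. If she is assigned a passing entry $e$ other than exit, her expected allocation is
$$(1-\lambda)\hat z_k(e)+\sum_j\frac{\lambda}{nm}\cdot\frac{\theta_{kj}}{10\gamma}\,b_{kj}=y_e .$$
Exit also delivers its promise.

Because exit passes, her report $t$ satisfies $t\cdot y_e\ge p_e$. Thus Step 6 is well defined, her expected payment is $p_e$, and she never pays more than $t\cdot x$. This proves ex-post IR. Every report selects a pair $(y_e,p_e)$ from the same set of passing entries, and the truthful report selects her favorite. This proves BIC.

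**Queries, welfare and revenue.** Put $\phi=\gamma^2/n^2$, and consider a cell in a table of sample tickets. Given the plan and the cell's entry $e$, the $R-1$ terms that define its flag are i.i.d. with mean $z_k(e)$. By Hoeffding's inequality, their mean is within $\gamma$ of $z_k(e)$ except with probability $2me^{-(R-1)\gamma^2/2}\le\phi$. Dividing by $R$ instead of $R-1$ changes it by at most $1/R\le\gamma$. By (R), the cell is flagged with probability at most $2\phi$.

Some truthful bidder is therefore flagged with probability at most $2n\phi$. By Markov's inequality, $\Pr[|C_k|<(1-\gamma)R]\le2n\phi/\gamma$ for each $k$. By Claim A.1, all first choices pass except with probability $2n\phi+2n^2\phi/\gamma\le4\gamma$. In that case the flags take at most $n^2R(R-1)$ evaluations, and the audits take at most $nR$.

Finally, for a truthful bidder, the value and price of both the first choice and the assigned entry lie in $[0,m^2]$. Each bidder thus contributes a loss of at most $4m^2\gamma$ to welfare and to revenue. ∎

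## B Analysis: Main Result

Fix a bidder $k$ and drop her subscript where possible. Let $u,V,J$ be as in Step 3 of Algorithm 2. For $t\sim D_k$, the utility of entry $s$ is $(t-\xi)\cdot y(s)-\alpha_s-\zeta_s$. So the real first choice $J'$ is obtained from $V'=t-\xi$ exactly as $J$ is obtained from $V$.

Let $\Delta_k$ be the total variation distance between $V$ and $V'$, given the samples. Both have independent coordinates, so Lemma 4.4 gives
$$\mathbb E\Delta_k\le\frac{m}{\gamma\sqrt N}\le m\gamma^6 .$$

### B.1 Requirement (R)

Call $s$ *good* if $\|g(s)-h(s)\|_k\le\gamma/2$, and *bad* otherwise. By our choice of $d$ and $Q$, each learned function has mean squared error at most $\gamma^6$. Allowing for one more function in Section C, Markov's inequality gives
$$\Pr[u\text{ is bad}]\le4(m+1)\gamma^4\le\gamma^2/(2n^2).\tag{3}$$
The same bound holds for $J$, because $\Pr[J=s]\le1/|S|$ for every realized plan.

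By the definition of exit, a surrogate drawn from entry $J$ is uniform before noise is applied, and hence after it. So each $\bar\nu_i$ is within $\Delta_i$ of uniform, and every entry $s$ satisfies $\|z_k(s)-h(s)\|_k\le2\sum_i\Delta_i$. The entry $J'$ is therefore inaccurate with probability at most
$$\frac{\gamma^2}{2n^2}+\mathbb E\Delta_k+\Pr\Big[2\sum_i\Delta_i>\frac\gamma2\Big]\le\frac{\gamma^2}{2n^2}+5nm\gamma^5\le\frac{\gamma^2}{n^2}.$$

### B.2 Planned Welfare

Put $\omega=nm^3\gamma$, and let $W_k$ be bidder $k$'s contribution to $\mathrm{Wel}(\mathcal A)$. All quantities indexed by option $0$ are zero. Expectations include the plan. Steps 1–3 hold for arbitrary reserves.

**Step 1: Promises are close to $h$.** For good $s$, we have $\|y(s)-h(s)\|_k\le\lambda+6\gamma$. Also $|\xi\cdot y(s)|\le m^2\gamma$. Bad indices contribute $O(m^2\gamma)$ by (3). So for both $I=u$ and $I=J$,
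$$\mathbb E[V\cdot y(I)]=\mathbb E[w(u)\cdot h(I)]\pm O(\omega).\tag{4}$$

**Step 2: Noise costs an $\varepsilon$ fraction.** The $\ell$th coordinate of $w(s)$ is nonnegative and depends only on $s_\ell$. Hence $T_\varepsilon w\ge(1-\varepsilon)w$ coordinatewise. Since $T_\varepsilon$ is symmetric and $x\ge0$,
$$\mathbb E[w(u)\cdot h(u)]=\mathbb E[T_\varepsilon w(u)\cdot x(u)]\ge(1-\varepsilon)\mathbb E[w(u)\cdot x(u)]\ge(1-\varepsilon)W_k-\gamma .\tag{5}$$
The last step uses Lemma 4.2: replacing $\mathcal A$ by $\tilde{\mathcal A}$ costs at most $m^2/(N+1)\le\gamma$.

**Step 3: The market does as well as the identity matching.** Option $u$ is available when $J$ is chosen, so
$$V\cdot y(J)-\alpha_J\ge V\cdot y(u)-\alpha_u-2m^2\gamma .$$
By Lemma 4.3, $\mathbb E[\alpha_J-c(J)]=\mathbb E[\alpha_u-c(u)]$. Adding the two gives
$$\mathbb E[V\cdot y(J)-c(J)]\ge\mathbb E[V\cdot y(u)-c(u)]-2m^2\gamma .\tag{6}$$

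**Step 4: Return to the real bidder.** With $c=0$, (4)–(6) give
$$\mathbb E[t\cdot y(J')]\ge\mathbb E[V\cdot y(J)]-m^2\gamma-2m^2\,\mathbb E\Delta_k\ge(1-\varepsilon)W_k-O(\omega).$$
Summing over bidders gives the bound used in Theorem 6.1. ∎

## C Extension: Revenue

We prove Theorem 6.2. Write $\mathcal M'=(\mathcal A,p')$. If $\mathcal M'$ takes a random seed, sample $N$ seeds and treat them as the surrogates of an additional bidder who always exits and plays a uniform seed.

We use one published inequality [BBP17, DHP16], stated as Lemma C.8 in [MWX26]. Let $F$ be a product distribution, let $\hat F$ be the product of its $N$-sample empirical marginals, and let $f$ take values in an interval of length $H$. Then
$$\Pr\big[|\mathbb E_{\hat F}f-\mathbb E_Ff|>a\big]\le\frac{4H}{a}\exp\Big(-\frac{a^2N}{8H^2}\Big).\tag{7}$$

Let $q$ be the result of applying $T_\varepsilon$ to $s\mapsto\mathbb E_{s_{-k}}p'_k(s,s_{-k})$. In Step 2 of Algorithm 2, also learn $q/m$, and clip the resulting estimate $\hat q$ to $[0,m]$. A good index must now also satisfy $|\hat q(s)-q(s)|\le m\gamma/2$. In Step 3, use the discounted reserves $c(s)=(1-\beta)\hat q(s)$, following the idea of [DW12, RW15]. The proofs of (R) and (3)–(6) are unchanged.

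Let $U(t)$ be the interim utility of a truthful type $t$ in $\mathcal M'$, and let $P_k$ be bidder $k$'s expected payment. Then $\mathbb E\,U(w(u))=W_k-P_k$ and $\mathbb E\,\hat q(u)=P_k\pm O(\omega)$.

Condition on $k$'s samples. For each pair $u,s\in S$, apply (7), with $H=2m$ and $a=m\gamma$, to the utility of type $w(u)$ reporting $w(s)$. The total failure probability is at most $N^{2m}(8/\gamma)e^{-\gamma^2N/32}\le\gamma$. Outside this event, $\varepsilon'$-BIC, the inequality $\tilde{\mathcal A}\le\mathcal A$, and averaging over the noise give
$$w(u)\cdot h(s)-q(s)\le U(w(u))+\varepsilon'+m\gamma\qquad\text{for all }u,s\in S.$$
By IR, this also holds for $s=0$. Together with (3)–(5), we obtain
$$\begin{aligned}\mathbb E[V\cdot y(J)-\hat q(J)]&\le W_k-P_k+\varepsilon'+O(\omega),\\ \mathbb E[V\cdot y(u)-\hat q(u)]&\ge(1-\varepsilon)W_k-P_k-O(\omega).\end{aligned}$$
Substituting $c=\hat q-\beta\hat q$ into (6) now yields
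$$\beta\,\mathbb E\,\hat q(J)\ge\beta P_k-\varepsilon'-\varepsilon W_k-O(\omega).$$

The real first choice costs at least $(1-\beta)\hat q(J')$, and $\mathbb E\,\hat q(J')\ge\mathbb E\,\hat q(J)-m\,\mathbb E\Delta_k$. So the planned revenue from bidder $k$ is at least $(1-\beta)P_k-(\varepsilon'+\varepsilon W_k+O(\omega))/\beta$. Sum over $k$ and apply Theorem 5.1, with $\gamma$ chosen as in Theorem 6.1. ∎

## D Extension: Polynomial Time

### D.1 Heavy Noise

The next lemma is a form of reverse hypercontractivity [Bor82, MOS13]. We prove it directly to obtain the dependence on $\rho$ that we need.

**Lemma D.1.** *Let $0<\rho\le1/4$, and let $f:[N]^m\to[0,1]$ have mean $\mu>0$. For uniform $s$,*
$$\Pr[T_{1-\rho}f(s)<\mu/2]\le2^{-1/(4\rho)}/\mu .$$

*Proof.* Put $1/p=1+4\rho$ and $\|f\|_p=(\mathbb Ef^p)^{1/p}$. We first show that, for $s'\sim T_{1-\rho}(s)$ and all $f,g\ge0$,
$$\mathbb E[g(s)f(s')]\ge\|f\|_p\|g\|_p .\tag{8}$$

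For $m=1$, normalize $\mathbb Ef=\mathbb Eg=1$, and put $a=1-\mathbb E\sqrt f$ and $b=1-\mathbb E\sqrt g$. Then $\mathbb E(\sqrt f-1)^2=2a$ and $\mathbb E(\sqrt g-1)^2=2b$. Hence
$$\mathbb E\,fg\ge2\,\mathbb E\sqrt{fg}-1=1-\mathbb E(\sqrt f-\sqrt g)^2\ge1-4(a+b).$$
Since also $\mathbb E\,fg\ge0$,
$$\mathbb E[g(s)f(s')]=1-\rho+\rho\,\mathbb E\,fg\ge1-\rho\min\{1,4(a+b)\}\ge e^{-8\rho(a+b)} .$$
Hölder's inequality gives $\|f\|_p\le\|f\|_1^{1-4\rho}\|f\|_{1/2}^{4\rho}=(1-a)^{8\rho}\le e^{-8\rho a}$, and likewise for $g$. This proves (8) for $m=1$.

For larger $m$, condition on the first coordinates and apply induction. Then apply the one-coordinate case to $i\mapsto\|f(i,\cdot)\|_p$ and $i\mapsto\|g(i,\cdot)\|_p$.

Finally, let $g$ indicate the event in the lemma, and suppose that it has probability $z>0$. Since $f^p\ge f$, (8) gives $z\mu/2\ge(z\mu)^{1+4\rho}$. Thus $z\mu\le2^{-1/(4\rho)}$. ∎

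### D.2 The Plan

Use the samples of Section 6.1, and set $\rho=1/(24\log_2(1/\gamma))$. Here let $x_k(s)=\mathbb E_{s_{-k}}\mathcal A_k(s,s_{-k})$ and $h_k=T_{1-\rho}x_k$. Put $\mu_{k\ell}(a)=\mathbb E[x_{k\ell}(s)\mid s_\ell=a]$.

**Algorithm 3: The item-by-item plan**

1. *Bases.* For every $k,\ell,a$, estimate $\mu_{k\ell}(a)$ by an average $\hat\mu_{k\ell}(a)$ of $N$ queries. Item $\ell$ is *live* for $k$ if some $\hat\mu_{k\ell}(a)$ is positive. Her basis consists of the unit vectors of her live items, which are feasible by free disposal.
2. *Forecasts.* Put $g_{k\ell}(a)=\frac\rho2(\hat\mu_{k\ell}(a)-\gamma)_+$. Entry $s\in S$ has forecast $(g_{k\ell}(s_\ell))_\ell$. By (1), its promise has the form $(y_{k\ell}(s_\ell))_\ell$ and is nonnegative.
3. *Surrogates.* A surrogate is an index together with a set of live items to keep. The rule $\tilde{\mathcal A}$ runs $\mathcal A$ on the indices and withholds all other items. To draw a surrogate for entry $s$, estimate $h_k(s)$ by an average $\hat h$ of $N$ fresh queries. Keep item $\ell$ with probability $\min\{1,g_{k\ell}(s_\ell)/\hat h_\ell\}$, taken to be $0$ if $g_{k\ell}(s_\ell)=0$. Independently, draw the index from $T_{1-\rho}(s)$. Exit has an arbitrary surrogate.
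4. *Menus.* For each item, list $[N]$ as $a_1,\dots,a_N$ in increasing order of $y_{k\ell}$. Draw and sort fresh samples $v_1\le\dots\le v_{N-1}$ from $D_{k\ell}$. Index $a_i$ costs $\sum_{j<i}v_j\big(y_{k\ell}(a_{j+1})-y_{k\ell}(a_j)\big)$, and prices add across items. The first choice of $t$ has $s_\ell=a_i$, where $i$ is the rank of $t_\ell$ among $t_\ell,v_1,\dots,v_{N-1}$. Ties are broken by random tags stored in the menu.

Moving from $a_j$ to $a_{j+1}$ changes utility by $(t_\ell-v_j)(y_{k\ell}(a_{j+1})-y_{k\ell}(a_j))$, and $a_1$ is free. So the first choice does maximize utility. It and its ticket can be generated in polynomial time, without listing the menu.

### D.3 Proof of Theorem 6.3

**Requirement (R).** Given the plan, the ranks of a truthful bidder are independent and uniform. Her first choice, and hence her surrogate's index, is exactly uniform on $S$.

By Hoeffding's inequality, all estimates $\hat\mu$ have error at most $\gamma/2$, except with probability $2nmNe^{-N\gamma^2/2}\le\gamma^2/(2n^2)$. Assume that this holds. If $g_{k\ell}(a)>0$, then $\mu_{k\ell}(a)\ge\gamma/2$ and $g_{k\ell}(a)\le\rho\,\mu_{k\ell}(a)/2$.

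Let $f$ be the restriction of $x_{k\ell}$ to $s_\ell=a$. Noise leaves coordinate $\ell$ alone with probability $\rho$, so $h_{k\ell}(s)\ge\rho\,T_{1-\rho}f(s_{-\ell})$ whenever $s_\ell=a$. By Lemma D.1, a uniform $s$ has $h_{k\ell}(s)<g_{k\ell}(s_\ell)$ with probability at most $\gamma^6/(\gamma/2)$. So $h_k(s)$ dominates the forecast in every coordinate, except with probability $2m\gamma^5\le\gamma^2/(2n^2)$.

Fix such an $s$ and one coordinate, and abbreviate its values as $g\le h$. The keep probability $\theta$ satisfies $\theta\hat h=\min\{\hat h,g\}$, so $|\theta h-g|\le2|\hat h-h|$. The entry's interim allocation in this coordinate is $h\,\mathbb E\theta$, which is within $1/\sqrt N\le\gamma$ of $g$. The entry is accurate, and (R) follows.

**Planned welfare.** Fix $k$ and $\ell$. Let $X_{(i)}$ be the order statistics of $t_\ell,v_1,\dots,v_{N-1}$, and let $w_{(i)}$ be those of the samples $w_{k\ell}$. The quantity $\frac1N\sum_i|X_{(i)}-w_{(i)}|$ is the $L_1$ distance between two empirical distribution functions. By Lemma 4.4 its mean is at most $1/\sqrt N$.

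The rank of $t_\ell$ is uniform and independent of the $X_{(i)}$. So the planned value from this item is
$$\mathbb E\,\frac1N\sum_iX_{(i)}y_{k\ell}(a_i)\ge\mathbb E\,\frac1N\sum_iw_{(i)}y_{k\ell}(a_i)-\gamma\ge\mathbb E\,\frac1N\sum_aw_{k\ell}(a)y_{k\ell}(a)-\gamma ,$$
where the last step is the rearrangement inequality.

When the estimates are correct, $y_{k\ell}(a)\ge\frac\rho2\mu_{k\ell}(a)-O(nm\gamma)$. Moreover, $\sum_{k,\ell}\mathbb E\frac1N\sum_aw_{k\ell}(a)\mu_{k\ell}(a)=\mathrm{Wel}(\mathcal A)$. The planned welfare is therefore at least $\frac\rho2\mathrm{Wel}(\mathcal A)-O(n^2m^2\gamma)$. Apply Theorem 5.1 with $\gamma=\delta/(Cn^2m^2)$ for a large constant $C$. ∎

## E Analysis: Lower Bounds

Throughout, $m$ is large, and $y(t)$ denotes the mechanism's expected allocation on report $t$.

### E.1 Proof of Theorem 7.1

Part of the bidder's type will serve as an address, which a near-optimal mechanism can change only slightly. Each outcome also contains hidden items determined by its address. We find two types that both look typical, but that each want the other's hidden items.

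**The instance.** Set
$$r=\Big\lfloor\frac{\log_2m}{20}\Big\rfloor,\quad\kappa=\Big\lfloor\frac r{12\varepsilon}\Big\rfloor,\quad G=\lceil m^{1/5}\rceil,\quad H=\binom{2r}{r}G,\quad\sigma=m^{-1/10}.$$
Then $4^r\le m^{1/10}$, $H\le2m^{3/10}$ and $\kappa\le m^{1/20}\log m$. For small enough $\varepsilon_0$, also $\kappa\ge18\log m$. Let $L\in[m/4,m/2]$ be a multiple of $2r$. There are three kinds of items, with independent values:

- $L$ *address* items, each worth $1$ with probability $\kappa/L$ and otherwise $0$;
- $2\kappa$ *fillers*, each worth $1/2$;
- $H$ groups of $H$ *hidden* items, each worth $\sigma$ with probability $1/H$ and otherwise $0$.

All remaining items are worthless. A type is a pair $(B,C)$, listing its valuable address items and valuable hidden items.

Split the address items into $2r$ equal blocks. Attach to each group $j$ a union $U_j$ of $r$ blocks, using every such union exactly $G$ times. Let $f=(f_j)$ be a family of tables $f_j:2^{U_j}\to[H]$.

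For $|B|\le2\kappa$, the outcome $x(B)$ consists of $B$, the first $2\kappa-|B|$ fillers, and item $f_j(B\cap U_j)$ of each group $j$. The algorithm $\mathcal A_f$ reads the set $B$ of address items with value $1$. It returns $x(B)$, or $x(\emptyset)$ if $|B|>2\kappa$. Type $(B,C)$ values $x(B')$ at
$$\tfrac12\big(2\kappa+|B|-|B\triangle B'|\big)+\sigma|C\cap x(B')| .\tag{9}$$

Suppose that a BIC reduction meets the welfare guarantee and makes $Q=m^{\kappa/5}$ queries with probability $1-1/m$. We derive a contradiction, which suffices because $\kappa=\Omega(\log m/\varepsilon)$.

**Step 1: The address is nearly preserved.** Fix $f$ and draw $(B,C)\sim D$. For each $B'$, the variable $X=|C\cap x(B')|$ is binomial with parameters $H$ and $1/H$, so $\mathbb Ee^X\le e^2$. There are at most $m^{2\kappa}$ outcomes, so
$$\sigma\,\mathbb E\max_{B'}|C\cap x(B')|\le\sigma(2\kappa\log m+2)\le1 .$$

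Put $Z=|B\triangle B'|$ if the mechanism outputs $x(B')$, and $Z=2\kappa+|B|$ if it outputs nothing. By (9),
$$\mathrm{Wel}(\mathcal M)\le\tfrac32\kappa-\tfrac12\mathbb EZ+1 .\tag{10}$$
A Chernoff bound on $|B|$ gives $\mathrm{Wel}(\mathcal A_f)\ge\frac32\kappa-1$. The welfare guarantee then forces $\mathbb EZ\le3\varepsilon\kappa+6\le r/2$. Since $2\kappa>r$, with probability at least $1/2$ the output is some $x(B')$ with $|B\triangle B'|\le r$.

**Step 2: Two envious types.** Let $X\subseteq[H]$ contain each element independently with probability $1/H$. Let $I$ be a uniform element of $X$, or of $[H]$ if $X$ is empty. Then $I$ is uniform, and $\Pr[i\in X\mid I=i]=1-(1-1/H)^H\ge1/2$. To *plant* $i$ is to draw $X$ conditioned on $I=i$. Planting a uniform element reproduces the prior on a group.

Draw $f$ uniformly, and draw $B_1,B_2$ independently from the prior. Given these, form $C_1$ by planting $f_j(B_2\cap U_j)$ in each group $j$. Independently, form $C_2$ by planting $f_j(B_1\cap U_j)$. Both types $t_i=(B_i,C_i)$ lie in the support of $D$.

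Add the two incentive constraints between $t_1$ and $t_2$, so that payments cancel. Taking expectations and using symmetry gives
$$\mathbb E[t_1\cdot y(t_1)]\ge\mathbb E[t_2\cdot y(t_1)] .\tag{11}$$

**Step 3: The planting goes unnoticed.** Obtain $f'$ from $f$ by redrawing the $H$ entries $f_j(B_2\cap U_j)$. Then $f'$, $t_1$ and $B_2$ are independent, and $t_1\sim D$. Run the reduction on $t_1$ twice with the same randomness, first with $\mathcal A_f$ and then with $\mathcal A_{f'}$. The second run is independent of $B_2$. The runs agree unless it receives an answer $x(B')$ with $B'\cap U_j=B_2\cap U_j$ for some $j$.

Three events cover this possibility.

- The second run exceeds $Q$ queries. This has probability at most $1/m$.
- Some $|B_2\cap U_j|$ is below $\kappa/4$. By a Chernoff bound, this has probability at most $4^re^{-\kappa/16}\le1/m$.
- One of the first $Q$ answers matches a set $B_2\cap U_j$ of size at least $\kappa/4$. Since $\kappa/L\le m^{-9/10}$, this has probability at most $Q\,4^r(\kappa/L)^{\kappa/4}\le1/m$.

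So the runs differ with probability at most $3/m$. Values are at most $m$, so (10) bounds the left side of (11) by $\frac32\kappa+4$.

**Step 4: The contradiction.** By Steps 1 and 3, with probability at least $1/2-3/m$ the first run outputs $x(B')$ with $|B_1\triangle B'|\le r$. Some union of $r$ blocks then avoids $B_1\triangle B'$. In each of the $G$ groups attached to this union, the output contains item $f_j(B_1\cap U_j)$.

Given $f,B_1,B_2$, the set $C_2$ is independent of the first run, and contains each such item with probability at least $1/2$. The right side of (11) is therefore at least
$$\Big(\frac12-\frac3m\Big)\frac{\sigma G}2\ge\frac{m^{1/10}}5>\frac32\kappa+4 .$$
This contradicts (11). ∎

### E.2 Proof of Theorem 7.2

Choose a prime $H\in[m^{1/3}/2,m^{1/3}]$, and use items $(i,a,b)\in\mathbb F_H^3$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_H$ of degree at most $\sqrt H$. Then $|\mathcal P|\ge H^{\sqrt H}$, and distinct members agree at no more than $\sqrt H$ points.

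For $u\in\mathcal P$, type $t_u$ values item $(i,a,b)$ at $1$ if $b=u(i)$, at $1/2$ if $a=u(i)\ne b$, and at $0$ otherwise. The prior is uniform over these types. For a permutation $\pi$ of $\mathcal P$, let
$$\mathcal A_\pi(t_u)=x(u)=\{(i,u(i),\pi(u)(i)):i\in\mathbb F_H\},$$
and let $\mathcal A_\pi$ return nothing on other inputs. Then $\mathrm{Wel}(\mathcal A_\pi)\ge H/2$.

Draw $\pi$ and $u$ uniformly. Let $X$ be the output on report $t_u$, and put $W=\mathbb E[t_u\cdot X]$. Call the run *lucky* if it queries the type indexed by $\pi^{-1}(u)$. Until it is found, this preimage is uniform among the unqueried polynomials. So the run is lucky with probability at most
$$p=\delta+2^{m^{1/6}}/|\mathcal P|\le\delta+m^{-1/6}.$$

Put $Y=|X|$ if the run is unlucky and $X\subseteq x(u)$, and $Y=0$ otherwise. In an unlucky run, a nonempty $X$ lies in an answer $x(v)$ with $\pi(v)\ne u$, so at most $\sqrt H$ of its items are worth $1$. If $v\ne u$, then at most $\sqrt H$ more have positive value. Hence
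$$W\le\tfrac12\mathbb EY+2\sqrt H+pH .$$

Type $t_{\pi(u)}$ values every item of $x(u)$ at $1$. Sum, over $u$, the constraint that $t_{\pi(u)}$ does not gain by reporting $t_u$. Payments cancel, leaving $W\ge\mathbb E[t_{\pi(u)}\cdot X]\ge\mathbb EY$.

Together these give $W\le4\sqrt H+2pH$. For some $\pi$, the ratio $\mathrm{Wel}(\mathcal M)/\mathrm{Wel}(\mathcal A_\pi)$ is therefore at most $8/\sqrt H+4p=O(m^{-1/6}+\delta)$. ∎
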